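# On the Frobenius norm and the cost of quadratic minimization without derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be a quadratic function of $n$ variables, available only through exact function values. Let a symmetric matrix $G$ and positive numbers $\mu$ and $\phi$ be given, such that $\nabla^2F\succeq\mu I$ and $\|\nabla^2F-G\|_F\le\phi$, and put $\delta=\max[1,\phi/(\mu\sqrt n)]$. We describe a randomized algorithm that reduces the expected value of $F-\min F$ by the factor $\varepsilon$ in $O(n\sqrt\delta\,\log(n\delta/\varepsilon))$ evaluations. Thus the cost depends on the root mean square eigenvalue of the error in $G$, instead of on the greatest one. We also prove that every randomized algorithm needs of magnitude $n\sqrt\delta\,\log(1/\varepsilon)$ evaluations, even for errors of rank at most $2r$, provided that $\delta\ge C_0$, $\varepsilon\le\delta^{-C_0}$ and $\varepsilon^{-4}\le r\le\varepsilon^4n$, where $C_0$ is an absolute constant. If $G\succeq\mu I$ and $\phi/\mu\le n^a$ for a fixed $a<1/2$, then $n+o(n)$ evaluations find the minimizer with a relative error, in the norm $\|G\,\cdot\|$, that tends to zero in mean square. Finally, for nonconvex functions that are bounded below, and whose second derivatives are bounded and Lipschitz continuous in the Frobenius norm, a gradient of length at most $\varepsilon$ is reached with probability $0.9$ in $O(n^2+n^{7/6}\varepsilon^{-3/2})$ evaluations, apart from logarithmic factors.

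**Keywords:** Derivative free optimization; Frobenius norm; Lower bounds; Quadratic models; Randomized algorithms.

## 1. Introduction

Many algorithms for minimizing a function $F(x)$, $x\in\mathbb R^n$, without derivatives keep a quadratic model, whose second derivative matrix $G$ is a crude estimate of $\nabla^2F$. Powell (2011) considers models that interpolate $F$ at only $n+1$ points, and updates $G$ by the symmetric Broyden method. When $F$ is quadratic this update is a projection, so the error $\|\nabla^2F-G\|_F$ never increases. He reports that the error is seldom small. Even so, the quadratic models are far more efficient than linear ones in his experiments, and the number of function values grows little faster than $n$. His convergence theory, like the complexity theory of Chaudhry and Scheinberg (2025), uses only an upper bound on $\|G\|$, so it gives no credit for the information in $G$. We ask what an inaccurate matrix $G$ is worth to the best possible algorithm, and whether the Frobenius norm is the right measure of its error or merely a convenient one.

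Except in Section 7, the function $F$ is quadratic, with minimizer $x_*$ and least value $F_*$. Function values and arithmetic are exact. The data are a starting point $x_0$, a symmetric matrix $G$, and positive numbers $\mu$ and $\phi$ such that

$$\nabla^2F\succeq\mu I\qquad\text{and}\qquad\|\nabla^2F-G\|_F\le\phi. \tag{1.1}$$

For a given $\varepsilon\in(0,\frac12]$, we seek a point $\hat x$ with the property

$$F(\hat x)-F_*\le\varepsilon\,\{F(x_0)-F_*\}. \tag{1.2}$$

Norms without subscripts are Euclidean or spectral. The relevant parameter turns out to be

$$\delta=\max[\,1,\ \phi/(\mu\sqrt n)\,]. \tag{1.3}$$

For example, if $G$ is $I$ times the mean eigenvalue of $\nabla^2F$, so that it supplies only the magnitude of the curvature, then $\phi/\sqrt n$ can be the standard deviation of the eigenvalues.

Theorem 1 shows that condition (1.2) can be achieved in expectation from

$$O\big(n\sqrt\delta\,\log(n\delta/\varepsilon)\big) \tag{1.4}$$

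values of $F$. The factor $n\sqrt\delta$ is the greater of $n$ and $n^{3/4}(\phi/\mu)^{1/2}$. In particular, $O(n\log(n/\varepsilon))$ values suffice even if $G$ is wrong by $\sqrt n\,\mu$ along a few unknown directions. Theorem 2 goes further when $G\succeq\mu I$ and $\phi/\mu\le n^a$ for a fixed $a<1/2$. Then $n+o(n)$ values make the ratio $\|G(\hat x-x_*)\|/\|G(x_0-x_*)\|$ tend to zero in mean square, so the whole calculation costs asymptotically as much as one finite difference gradient. By contrast, a deterministic method that works with whole gradients can require of magnitude $\min[n,(\phi/\mu)^{2/5}]$ of them. For $\phi/\mu=\sqrt n$, estimating these gradients by differences would take of magnitude $n^{6/5}$ function values.

Theorem 3 is the converse. There is an absolute constant $C_0$ such that, under the conditions

$$\delta\ge C_0,\qquad\varepsilon\le\delta^{-C_0}\qquad\text{and}\qquad\varepsilon^{-4}\le r\le\varepsilon^4n, \tag{1.5}$$

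every randomized algorithm needs more than $10^{-3}n\sqrt\delta\,\ln(1/\varepsilon)$ values of $F$. This holds even if $G$ is a multiple of $I$ and the error in $G$ has rank at most $2r$ and spectral norm at most $s=\phi/\sqrt{2r}$. In the range (1.5), therefore, the worst case cost depends on the rank and size of the error only through the Frobenius bound $s\sqrt{2r}$, apart from a factor $\log n$. The upper and lower bounds differ by only an absolute factor when, for instance, $\varepsilon=n^{-1/9}$ and $C_0\le\delta\le n^{1/(9C_0)}$.

The reason for the bound (1.4) is as follows. A difference along a random direction gives a very noisy correction to the model gradient, and the noise may carry the iterates far from $x_*$. The noise is spread evenly over all directions, however, and it affects later corrections only after multiplication by $\nabla^2F-G$. Such noise responds to the Frobenius norm of that matrix. The lower bound comes from a function that couples a few variables to all the others through a thin Gaussian matrix. Its minimizer involves a long sequence of Krylov vectors, and we show that an algorithm can advance along the sequence by only a bounded number of places, on average, for every $n$ evaluations.

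The ingredients of our algorithms are not new. Correcting a stored gradient by random sampling is due to Johnson and Zhang (2013), and Hanzely, Mishchenko and Richtárik (2018) use directional derivatives for this purpose. Placing momentum between cycles of such steps is due to Allen-Zhu (2018). Bounds of the form $N+N^{3/4}\sqrt\kappa$ for sums of $N$ terms occur in that paper, in Garber *et al* (2016), and in Lin *et al* (2023). The variance constant of those analyses would be $\sqrt n\,\|\nabla^2F-G\|$ in our setting, which gives no gain over finite differences. We obtain $\phi$ instead by following the covariance matrix of the noise. For accelerated random search, the known bounds replace the greatest eigenvalue of $\nabla^2F$ by an average of the eigenvalues (Lee and Sidford, 2013; Yue *et al*, 2023), while Dereziński, Musco and Yang (2025) remove a few large eigenvalues by sketching. Those results are complementary to ours, but they do not help when the difficulty is a few small eigenvalues.

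Lower bounds for exact function values have been found recently by Kerger (2026), Zhang *et al* (2026), Wu *et al* (2026) and Dorn *et al* (2026), for convex classes that are defined by Lipschitz or smoothness constants. Dereziński, Epperly and Meyer (2026) treat matrix-vector products. We know of no earlier upper or lower bound of the form $n^{3/4}(\phi/\mu)^{1/2}$ for the class (1.1).

Two algorithms are specified in Section 2. Their steps are analysed in Section 3, and the upper bounds are proved in Section 4. Section 5 studies adaptive measurements of a Gaussian matrix, in preparation for the lower bound of Section 6. The application to nonconvex functions is given in Section 7, with some remarks on the limitations of the results.

## 2. Specification of the algorithms

We write $H=\nabla^2F$ and $D=H-G$. In Sections 2 to 4 we assume $G\succeq\mu I$ and $\phi\ge\mu$. The second condition can be obtained by increasing $\phi$. For the first one, we raise to $\mu$ any smaller eigenvalues of $G$. This is the Frobenius norm projection onto a convex set that contains $H$, so it preserves the conditions (1.1).

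Both algorithms employ "random steps". Let $Q$ be a known quadratic function with $\nabla^2Q=G$, let $R=F-Q$, let $\eta$ be a positive parameter, and let $P=(I+\eta G)^{-1}$. A random step from $x$ draws a vector $u$ of independent uniform random signs, calculates $F(x+u)$ and $F(x-u)$, and moves to the point

$$x^+=x-\eta P\,\big\{\nabla Q(x)+\tfrac12[R(x+u)-R(x-u)]\,u\big\}. \tag{2.1}$$

Because $R$ is quadratic, the multiplier of $u$ is $u^T\nabla R(x)$. Thus $x^+$ minimizes the sum of the model, a random linear correction, and the penalty $\|\cdot-x\|^2/(2\eta)$. The correction is discarded after the step.

The "long" algorithm increases $\phi$ if necessary to the value $\delta\mu\sqrt n$, and sets

$$\eta=\frac1{32\sqrt n\,\phi},\qquad q=\frac1{\sqrt{128\,\delta}},\qquad\beta=\frac{1-q}{1+q},\qquad z_{-1}=z_0=x_0. \tag{2.2}$$

For $j=0,1,2,\ldots$, its $j$-th cycle forms $y_j=z_j+\beta(z_j-z_{j-1})$ and calculates $\nabla F(y_j)$ by central differences. It picks $Q$ so that $\nabla Q(y_j)=\nabla F(y_j)$. Then it takes $n$ consecutive random steps, starting at $y_j$, and the final point is $z_{j+1}$. Each cycle requires $4n$ values of $F$.

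The "short" algorithm is given an integer $m\ge3$ and a difference interval $h>0$. It sets

$$\eta=\frac{2\ln m}{\mu\,m}\qquad\text{and}\qquad Q(x)=\tfrac12(x-x_0)^TG\,(x-x_0), \tag{2.3}$$

and takes $m$ random steps from $x_0$, which provide $x_1,x_2,\ldots,x_m$. Then it forms the forward difference estimate $g$ of $\nabla R(x_m)$ with interval $h$, and returns $\hat x=x_0-G^{-1}g$. It requires $n+1+2m$ values of $F$. Its only complete gradient is calculated at the end.

## 3. Some properties of the random steps

We work with the scaled error $e(x)=P^{-1/2}(x-x_*)$ and with the matrices

$$K=I-\eta P^{1/2}HP^{1/2}\qquad\text{and}\qquad\bar D=DP^{1/2}. \tag{3.1}$$

The relation $P\preceq I$ gives $\|\bar D\|_F\le\phi$.

**Lemma 1** If $\eta(\phi+\mu)\le1$, then $0\preceq K\preceq(1-\frac12\eta\mu)I$, and

$$\tfrac14\mu\,\|e(x)\|^2\le F(x)-F_*\le\|e(x)\|^2/(2\eta),\qquad x\in\mathbb R^n. \tag{3.2}$$

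Moreover, a random step satisfies $e(x^+)=Ke(x)+\omega$, where, conditionally on all earlier random choices,

$$\mathbb E\,\omega=0\qquad\text{and}\qquad\mathbb E\,\omega\omega^T\preceq2\eta^2\|\nabla R(x)\|^2I. \tag{3.3}$$

**Proof** The conditions (1.1) imply

$$\eta H\preceq I+\eta G\preceq(1+\eta\phi)I+\eta H\preceq(1+\eta\phi+\eta\mu)H/\mu\preceq2H/\mu.$$

Hence the eigenvalues of $P^{1/2}HP^{1/2}$ lie in $[\frac12\mu,1/\eta]$, which proves the first two assertions. Putting $w=\nabla R(x)$, the vector in braces in formula (2.1) is $H(x-x_*)+(uu^T-I)w$. Thus $\omega=-\eta P^{1/2}(uu^T-I)w$. The vector $(uu^T-I)w$ has mean zero, and its covariance matrix is $\|w\|^2I+ww^T-2\,\mathrm{diag}(w_i^2)\preceq2\|w\|^2I$. QED

The next lemma bounds the amplification of noise by the momentum term of the long algorithm. We let $\theta=1-q$, and we note that the choice (2.2) provides $q<0.09$.

**Lemma 2** Let the polynomials $f_j(\tau)$ be defined by $f_{-1}=0$, $f_0=1$ and $f_{j+1}=\tau\{(1+\beta)f_j-\beta f_{j-1}\}$, $j\ge0$. Then

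$$\sum_{j=0}^\infty\theta^{-j}f_j(\tau)^2\le\frac{12.5}{(1-\tau)^2},\qquad0\le\tau\le1-q^2. \tag{3.4}$$

**Proof** Because $1-q^2=4\beta/(1+\beta)^2$, the zeros of $t^2-\tau(1+\beta)t+\tau\beta$ are complex conjugates, $t$ and $\bar t$ say, which may coincide. They satisfy $\mathrm{Re}\,t\ge0$, $|t|^2=\tau\beta$ and $|1-t|^2=1-\tau$. With $s=t/\sqrt\theta$, we have $\theta^{-j/2}f_j=(s^{j+1}-\bar s^{j+1})/(s-\bar s)$. By summing geometric series, and by continuity when $s$ is real, the sum (3.4) has the value

$$\frac{1+|s|^2}{(1-|s|^2)\,|1-s|^2\,|1+s|^2}.$$

Here $|s|^2=\tau/(1+q)\le\tau$ and $|1+s|\ge1$. Further, $|s-t|\le1-\sqrt\theta\le0.6\,q\le0.6\,|1-t|$, which gives $|1-s|^2\ge0.16\,(1-\tau)$. The bound (3.4) follows. QED

## 4. Upper bounds on the number of function values

**Theorem 1** Let the long algorithm be applied to a quadratic function that satisfies the conditions (1.1). After $J$ cycles, which require $4nJ$ function values, it achieves

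$$\mathbb E\,F(z_J)-F_*\le2^{27}n^2\delta^3\,\big(1-(128\,\delta)^{-1/2}\big)^J\,\{F(x_0)-F_*\}. \tag{4.1}$$

Hence the number (1.4) of function values is sufficient for condition (1.2) to hold in expectation.

**Proof** Lemma 1 is applicable, and $n\eta^2\phi^2=1/1024$. Let $x^{(0)}=y_j,x^{(1)},\ldots,x^{(n)}=z_{j+1}$ be the points of the $j$-th cycle, and define

$$s_j=2\eta^2\sum_{l=0}^{n-1}\mathbb E\,\|\nabla R(x^{(l)})\|^2.$$

By Lemma 1, each vector $e(x^{(l)})-K^le(y_j)$, $0\le l\le n$, has mean zero conditionally on the earlier cycles, and its second moment matrix is at most $s_jI$. During this cycle $\nabla R(x)=\bar D\{e(x)-e(y_j)\}$, so

$$\mathbb E\,\|\nabla R(x^{(l)})\|^2\le\mathbb E\,\|\bar D(I-K^l)\,e(y_j)\|^2+\phi^2s_j.$$

We sum over $l$ and move the last term to the left hand side, which yields

$$s_j\le4\eta^2\sum_{l=0}^{n-1}\mathbb E\,\|\bar D(I-K^l)\,e(y_j)\|^2. \tag{4.2}$$

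Further, $e(z_{j+1})=K^ne(y_j)+\nu_j$, where the vectors $\nu_j$ are martingale differences with $\mathbb E\,\nu_j\nu_j^T\preceq s_jI$. The solution of this recurrence is

$$\begin{aligned}e(z_j)&=c_j(K^n)\,e(x_0)+\textstyle\sum_{i<j}f_{j-1-i}(K^n)\,\nu_i,\\ e(y_j)&=\tilde c_j(K^n)\,e(x_0)+\textstyle\sum_{i<j}\tilde f_{j-1-i}(K^n)\,\nu_i,\end{aligned} \tag{4.3}$$

where $c_j=f_j-\beta\tau f_{j-1}$, $\tilde f_j=(1+\beta)f_j-\beta f_{j-1}$, $\tilde c_0=1$, and $\tilde c_j=(1+\beta)c_j-\beta c_{j-1}$ for $j\ge1$. The triangle inequality and $\beta\le\sqrt\theta$ show that the bound (3.4) remains true for $c_j$, $\tilde f_j$ and $\tilde c_j$, if $12.5$ is replaced by $50$, $112.5$ and $450$, respectively.

The eigenvalues of $K^n$ lie in $[0,1-q^2]$, because $(1-\frac12\eta\mu)^n\le\exp(-1/(64\delta))\le1-q^2$. Moreover, $0\preceq I-K^l\preceq I-K^n$ holds for $l\le n$. Working in an orthonormal basis of eigenvectors of $K$, we deduce

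$$\begin{aligned}\textstyle\sum_j\theta^{-j}\|\bar D(I-K^l)\,\tilde c_j(K^n)\,e(x_0)\|^2&\le450\,\phi^2\|e(x_0)\|^2,\\ \textstyle\sum_j\theta^{-j}\|\bar D(I-K^l)\,\tilde f_j(K^n)\|_F^2&\le112.5\,\phi^2.\end{aligned} \tag{4.4}$$

We substitute the second line of expression (4.3) into inequality (4.2). The cross terms have mean zero, and $\mathbb E\|X\nu_i\|^2\le s_i\|X\|_F^2$ for every fixed matrix $X$. Therefore the sum $S=\sum_{j<J}\theta^{-j}s_j$ satisfies

$$S\le\tfrac4{1024}\big\{450\,\|e(x_0)\|^2+112.5\,S/\theta\big\}\le2\|e(x_0)\|^2+\tfrac12S,$$

which gives $S\le4\|e(x_0)\|^2$. Now the first line of expression (4.3), with $1-\tau\ge q^2$, provides

$$\mathbb E\,\|e(z_J)\|^2\le q^{-4}\theta^J\big\{50\,\|e(x_0)\|^2+12.5\,nS/\theta\big\}\le105\,n\,q^{-4}\theta^J\|e(x_0)\|^2.$$

By expression (3.2), the passage to function values costs the factor $2/(\eta\mu)=64n\delta$. The proof is completed by $105\times64\times128^2<2^{27}$. QED

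**Theorem 2** Let the short algorithm be applied to a quadratic function that satisfies the conditions (1.1), with $G\succeq\mu I$ and $\phi\ge\mu$. If the number $\psi=40\,(\phi/\mu)^2m^{-1}\ln m$ is at most one, then its $n+1+2m$ function values provide

$$\big\{\mathbb E\,\|G(\hat x-x_*)\|^2\big\}^{1/2}\le\sqrt\psi\;\|G(x_0-x_*)\|+\tfrac12h\phi. \tag{4.5}$$

**Proof** We put $d=G(x_0-x_*)$, $\kappa=\phi/\mu$, $\lambda=1-\frac12\eta\mu$ and $\chi=\eta\phi^2/\mu=\psi/20$. Then $\eta\mu\le\eta\phi\le\chi\le1/20$, so Lemma 1 is applicable. The model (2.3) gives

$$\nabla R(x)=D(x-x_*)+d=\bar De(x)+d. \tag{4.6}$$

The identity $Ke(x_0)=P^{1/2}(I-\eta D)(x_0-x_*)$ and the bound $\|x_0-x_*\|\le\|d\|/\mu$ imply $\|\bar DK^ie(x_0)\|\le2\kappa\lambda^i\|d\|$ for $i\ge1$, and this inequality is immediate for $i=0$. Hence, by Lemma 1, the numbers $t_i=\mathbb E\|D(x_i-x_*)\|^2$ satisfy

$$t_i\le4\kappa^2\lambda^{2i}\|d\|^2+4\eta^2\phi^2\sum_{l<i}\lambda^{2(i-1-l)}\,(t_l+\|d\|^2). \tag{4.7}$$

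We show by induction that $t_i\le(8\kappa^2\lambda^i+16\chi)\|d\|^2$. Because $4\eta^2\phi^2/(1-\lambda)=8\chi$, the inductive hypothesis bounds the right hand side of inequality (4.7) by

$$\{4\kappa^2\lambda^i+8\chi\,(8\kappa^2\lambda^{i-1}+16\chi+1)\}\,\|d\|^2,$$

and then the claim follows from $8\chi/\lambda\le\frac12$. In particular, $\lambda^m\le1/m$ gives $t_m\le\psi\|d\|^2$.

The components of $g-\nabla R(x_m)$ are $\frac12hD_{ii}$, so this vector has length at most $\frac12h\phi$. Equation (4.6) shows that $G(\hat x-x_*)=d-g$ is within this distance of $-D(x_m-x_*)$. QED

The interval $h$ can be arbitrarily small in exact arithmetic. If $\phi/\mu\le n^a$ for a fixed $a<1/2$, then the choice $m=\lceil n/\ln n\rceil$ gives $\psi\to0$ from $n+o(n)$ function values.

We compare these results with methods that sample whole gradients, using the classical construction of Nemirovski and Yudin (1983). Let $\ell$ be a positive even integer with $2\ell\le n$, let $\mu=\ell^{-2}$, $G=(2+\mu)I$ and $x_0=0$, and let

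$$F(x)=\tfrac12(2+\mu)\|x\|^2-\sum_{j=1}^{\ell-1}(v_j^Tx)(v_{j+1}^Tx)-v_1^Tx, \tag{4.8}$$

where $v_1,\ldots,v_\ell$ are orthonormal. The conditions (1.1) hold with $\phi/\mu=\sqrt2\,\ell^{5/2}$. Suppose that a deterministic method requests $F$ and $\nabla F$ at $\ell/2$ points, and regard its output as one more point. We choose each $v_j$ orthogonal to the first $\min[j,\ell/2+1]$ points, which is consistent because the $k$-th reply depends only on $v_1,\ldots,v_k$. Thus the output is orthogonal to $v_j$ for all $j>\ell/2$. On the other hand, $x_*$ is in the span of the $v_j$, and $v_j^Tx_*=\sinh((\ell+1-j)\vartheta)/\sinh((\ell+1)\vartheta)$, where $2\cosh\vartheta=2+\mu$. This coefficient is between $\frac23$ and $1$ times $1-j/(\ell+1)$. Hence the output is at distance at least $\frac15\|x_*\|$ from $x_*$, and its relative error in $F$ is at least of magnitude $1/\ell$. This justifies the comparison in Section 1.

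## 5. Linear measurements of a Gaussian matrix

The notation of this section and the next is independent of Sections 2 to 4. We are given integers $p$, $r$ and $J\ge4$, with $p$ even, and a number $\varepsilon$, such that

$$1/r\le\varepsilon^4,\qquad r/p\le2\varepsilon^4\qquad\text{and}\qquad(J+2)\,\varepsilon\le1. \tag{5.1}$$

We put $N=\lfloor J/4\rfloor\,p/2$. The relation $X\lesssim Y$ means $X\le J^CY$ for an absolute constant $C$.

Let $B$ be a $p\times r$ matrix of independent standard normal variables. Let the polynomials $U_j$ be defined by $U_{-1}=0$, $U_0=1$ and $U_{j+1}(\lambda)=\lambda U_j(\lambda)-U_{j-1}(\lambda)$. We study

$$V=(B^TB-pI)/\sqrt{pr},\qquad v_j=U_j(V)\,e_1\qquad\text{and}\qquad w_j=Bv_j/\sqrt p \tag{5.2}$$

for $0\le j\le J+1$, where $e_i$ is the $i$-th coordinate vector. The generating function $(1-t\lambda+t^2)^{-1}$ of the $U_j$ gives the matrix identity

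$$U_{j+1}(X)-U_{j+1}(Y)=\sum_{l=0}^jU_{j-l}(X)\,(X-Y)\,U_l(Y). \tag{5.3}$$

These polynomials are scaled Chebyshev polynomials of the second kind, so, for $h\ge0$ and $|\lambda|\le2+h$, they satisfy

$$|U_j(\lambda)|\le(j+1)\,e^{j\sqrt h}\qquad\text{and}\qquad|U_j'(\lambda)|\le j^3e^{j\sqrt h}. \tag{5.4}$$

Let $\zeta\ge0$ be the least number such that every singular value of $B$ is within $\sqrt r+\zeta$ of $\sqrt p$. It has the property $\Pr(\zeta>t)\le2e^{-t^2/2}$, $t\ge0$ (Davidson and Szarek, 2001, Theorem II.13). Hence each moment of $\Gamma=\Gamma(B)=e^{2(1+\zeta)}$ has an absolute bound. The conditions (5.1) imply

$$\|V\|\le2+2\varepsilon^2(1+\zeta)^2\qquad\text{and}\qquad\|B\|\le\sqrt p\,\Gamma. \tag{5.5}$$

It follows that $|U_j|\lesssim\Gamma$ and $|U_j'|\lesssim\Gamma$ on the interval $[-\|V\|,\|V\|]$ for all $j\le J+1$.

We also require the estimate

$$\mathbb E\,|e_1^Tv_j|\lesssim\varepsilon^2,\qquad1\le j\le J+1. \tag{5.6}$$

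Householder transformations, where the right hand ones fix $e_1$, reduce $B$ to upper bidiagonal form. The diagonal and superdiagonal elements $\chi_i$ and $\hat\chi_i$ are independent chi variables, with $p-i+1$ and $r-i$ degrees of freedom (Dumitriu and Edelman, 2002). Thus $V$ becomes a tridiagonal matrix $T$, with $T_{ii}=(\chi_i^2+\hat\chi_{i-1}^2-p)/\sqrt{pr}$ and $T_{i,i+1}=\chi_i\hat\chi_i/\sqrt{pr}$, where $\hat\chi_0=0$. Let $T_0$ be the tridiagonal matrix with zero diagonal and unit off-diagonal elements. The means and variances of chi-squared variables give $\mathbb E\|(T-T_0)e_i\|^2\lesssim1/r+r/p\lesssim\varepsilon^4$ for $i\le J+1$. Moreover, $U_l(T_0)e_1=e_{l+1}$ for $l<r$. Therefore the estimate (5.6) follows from the identity (5.3), with $X=T$ and $Y=T_0$, and from the Cauchy–Schwarz inequality.

Now let $B$ be examined by adaptive measurements $\xi_k=\langle A_k,B\rangle$, $k=1,\ldots,N$. Here the $p\times r$ matrices $A_k$ are orthonormal in the Frobenius inner product, and $A_k$ is any measurable function of $\xi_1,\ldots,\xi_{k-1}$. Let $\Pi_k$ be the orthogonal projection onto the span of $A_1,\ldots,A_k$, let $\bar B_k=\sum_{l\le k}\xi_lA_l$, and let $\mathbb E_k$ denote expectation conditional on $\xi_1,\ldots,\xi_k$. Orthogonal components of a standard Gaussian vector are independent. By induction, therefore, the $\xi_k$ are independent standard normal variables, and the conditional distribution of $B$ after $k$ measurements is that of

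$$\bar B_k+(I-\Pi_k)Z, \tag{5.7}$$

where $Z$ is an independent copy of $B$.

For a vector valued polynomial $f(B)$, we let $f'[A]$ be its derivative in the direction $A$, and we let $\|f'\|$ be the greatest value of $\|f'[A]\|$ subject to $\|A\|_F=1$. We employ the Gaussian Poincaré inequality, which states that the variance of a smooth function of independent standard normal variables is at most the mean square length of its gradient.

**Lemma 3** Let $f$ be a vector valued polynomial in $B$, let $k\le N$, and let $X$ be a bounded matrix that depends only on $\xi_1,\ldots,\xi_k$. Then

$$\mathbb E\,\|\mathbb E_kf-\mathbb Ef\|^2\le\mathbb E\sum_{l=1}^k\|\mathbb E_kf'[A_l]\|^2, \tag{5.8}$$

$$\mathbb E\,\|X(f-\mathbb E_kf)\|^2\le\mathbb E\,\{\|X\|_F^2\,\|f'\|^2\}. \tag{5.9}$$

**Proof** We fix $\xi_1,\ldots,\xi_{l-1}$, which fixes $A_l$ and $\Pi_l$. Expression (5.7) shows that $\mathbb E_lf$ is a polynomial in $\xi_l$ whose derivative is $\mathbb E_lf'[A_l]$. The Poincaré and Jensen inequalities give

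$$\mathbb E\|\mathbb E_lf-\mathbb E_{l-1}f\|^2\le\mathbb E\|\mathbb E_lf'[A_l]\|^2\le\mathbb E\|\mathbb E_kf'[A_l]\|^2,\qquad l\le k.$$

The martingale increments on the left are orthogonal, so summation provides the bound (5.8). For the bound (5.9), we apply the Poincaré inequality to each component of $Xf$ under the distribution (5.7). QED

The derivatives of $v_j$ and $w_j$ involve the following matrices, which we call "propagators":

$$\frac{U_m(V)}{\sqrt r}\ \ (m\ge1),\qquad\frac{U_m(V)B^T}{\sqrt{pr}},\qquad\frac{B\,U_m(V)}{\sqrt{pr}},\qquad\frac{B\,U_m(V)B^T}{p\sqrt r}. \tag{5.10}$$

The index $m$ is at most $J$, and $m=0$ is allowed in the last three cases. Every propagator $\Psi$ has rank at most $r$, and the bounds above give

$$\|\Psi\|_F,\quad\|v_j\|,\quad\|w_j\|,\quad\sqrt r\,\|v_j'\|\ \lesssim\ \Gamma^3. \tag{5.11}$$

A Lipschitz function of a real variable has the same Lipschitz constant in the Frobenius norm when it is applied to symmetric matrices. Hence any two matrices $B_1$ and $B_2$ satisfy

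$$\|\Psi(B_1)-\Psi(B_2)\|_F\lesssim\{\Gamma(B_1)+\Gamma(B_2)\}^3\left\{\frac{\|B_1-B_2\|_F}{\sqrt{pr}}+\frac{\|V(B_1)-V(B_2)\|_F}{\sqrt r}\right\}. \tag{5.12}$$

In particular, $\|\Psi'[A]\|_F\lesssim\Gamma^4\|A\|_F/r$.

Every propagator also has the property $\|\mathbb E\Psi\|_F\lesssim\varepsilon^2$. Indeed, the second and third kinds are odd functions of $B$, and the means of the other two kinds are multiples of the identity, by orthogonal invariance. For the first kind, $\|\mathbb E\Psi\|_F=|\mathbb E\,e_1^Tv_m|$, so the estimate (5.6) applies. For the last kind, $\|\mathbb E\Psi\|_F=|\mathbb E\,\mathrm{trace}\,\Psi|/\sqrt p\le\sqrt{r/p}\;\mathbb E\|\Psi\|_F$.

The next lemma says that the measurements reveal almost nothing about a propagator. Some care is needed, because $N$ may be far greater than the number of elements of $V$.

**Lemma 4** Let $\Psi$ be a propagator, let $g$ be one of the vectors $v_j$ or $w_j$, $0\le j\le J+1$, and let $\Psi\otimes g$ be the vector of all products of an element of $\Psi$ with a component of $g$. Then

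$$\mathbb E\,\|\mathbb E_k(\Psi\otimes g)\|^2\lesssim\varepsilon^2,\qquad k\le N. \tag{5.13}$$

**Proof** By Jensen's inequality we may take $k=N$. We write $\bar B=\bar B_N$, $\bar Z=\Pi_NZ$, $W=Z-\bar Z$ and $\tilde B=\bar B+W$. Given the measurements, $B$ and $\tilde B$ are independent and identically distributed. Therefore the left hand side of inequality (5.13) is

$$\mathbb E\,\big\{\langle\Psi(B),\Psi(\tilde B)\rangle\;g(B)^Tg(\tilde B)\big\}. \tag{5.14}$$

We are going to replace $\Psi(\tilde B)$ by $\Psi(Z)$, which is independent of $B$.

Given $B$, the coefficients $\langle A_l,Z\rangle$ of $\bar Z$ are independent standard normal variables. Further, $W$ is then independent of them, and is a centred Gaussian matrix whose covariance is a projection. Thus $\mathbb E\|\tilde B-Z\|_F^2=\mathbb E\|\bar B-\bar Z\|_F^2=2N$, and each of the last two terms of the identity

$$\tilde B^T\tilde B-Z^TZ=\bar B^T\bar B-\bar Z^T\bar Z+(\bar B-\bar Z)^TW+W^T(\bar B-\bar Z)$$

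has mean square Frobenius norm at most $2rN$. For the other terms, we employ the martingale expansion

$$\bar B^T\bar B-\sum_{l=1}^NA_l^TA_l=\sum_{l=1}^N\big\{\xi_l\,(A_l^T\bar B_{l-1}+\bar B_{l-1}^TA_l)+(\xi_l^2-1)A_l^TA_l\big\}. \tag{5.15}$$

Its mean square norm is at most $4\sum_l\mathbb E\|A_l^T\bar B_{l-1}\|_F^2+2N$. Now $A_l^T\bar B_{l-1}=\mathbb E_{l-1}(A_l^T\bar B)$, and Bessel's inequality gives $\sum_l\|A_l^T\bar B\|_F^2\le r\|\bar B\|_F^2$. Hence the mean square norm of expression (5.15) is at most $6rN$. The same bound holds when $\bar Z$ replaces $\bar B$, by the same argument conditional on $B$. The sums $\sum_lA_l^TA_l$ cancel, so we obtain

$$\mathbb E\,\|V(\tilde B)-V(Z)\|_F^2\le60\,N/p.$$

Each of $B$, $\tilde B$ and $Z$ is a standard Gaussian matrix. Therefore expressions (5.11) and (5.12), with Hölder's inequality, show that the replacement changes the quantity (5.14) by an amount whose modulus is $\lesssim(N/pr)^{1/2}\lesssim\varepsilon^2$.

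Finally, for a fixed matrix $X$, the Poincaré inequality and our bounds on $\mathbb E\Psi$ and $\Psi'$ give $\mathbb E\langle X,\Psi(Z)\rangle^2\lesssim\varepsilon^4\|X\|_F^2$. Taking $X=\Psi(B)$, we find $\mathbb E\langle\Psi(B),\Psi(Z)\rangle^2\lesssim\varepsilon^4$. The lemma follows from the Cauchy–Schwarz inequality and expression (5.11). QED

## 6. Lower bounds on the number of function values

We show first that the measurements of Section 5 cannot reach the far end of the sequence $v_0,v_1,\ldots,v_{J+1}$.

**Lemma 5** Under the conditions of Section 5, there is an absolute constant $C$ such that

$$\mathbb E\,\|\mathbb E_Nv_j\|^2\le e^{-J/8}+J^C\varepsilon,\qquad j=J,\,J+1. \tag{6.1}$$

**Proof** We put $a_j(k)=\mathbb E\|\mathbb E_kv_j\|^2$ and $b_j(k)=\mathbb E\|\mathbb E_kw_j\|^2$, both numbers being $\lesssim1$. We let $C$ change from line to line. The identity (5.3) supplies the derivatives

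$$\begin{aligned}v_{j+1}'[A]&=\sum_{i=0}^jU_{j-i}(V)\left\{\frac{A^Tw_i}{\sqrt r}+\frac{B^TAv_i}{\sqrt{pr}}\right\},\\ w_j'[A]&=\frac{Av_j}{\sqrt p}+\frac{B\,v_j'[A]}{\sqrt p}.\end{aligned} \tag{6.2}$$

We call $A^Tw_j/\sqrt r$ and $Av_j/\sqrt p$ the leading terms. Apart from them, each derivative is a sum of at most $2J+1$ terms of the form $\Psi Av_i$ or $\Psi A^Tw_i$, where $\Psi$ is a propagator.

If $\psi^T$ is a row of $\Psi$ and $l\le k$, then the corresponding component of $\mathbb E_k(\Psi A_lv_i)$ is $\langle A_l,\mathbb E_k(\psi v_i^T)\rangle$. Bessel's inequality and Lemma 4 therefore give

$$\mathbb E\sum_{l\le k}\|\mathbb E_k(\Psi A_lv_i)\|^2\le\mathbb E\,\|\mathbb E_k(\Psi\otimes v_i)\|^2\lesssim\varepsilon^2,$$

and the terms $\Psi A_l^Tw_i$ are treated in the same way. For the leading terms, Bessel's inequality provides $\sum_l\|A_l^Tw\|^2\le r\|w\|^2$ and $\sum_l\|A_lv\|^2\le p\|v\|^2$ for all vectors $w$ and $v$. Moreover, $\mathbb Ew_j=0$, while orthogonal invariance and the estimate (5.6) give $\|\mathbb Ev_{j+1}\|\lesssim\varepsilon^2$. Thus the bound (5.8) and the triangle inequality yield

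$$a_{j+1}(k)\le b_j(k)+J^C\varepsilon\qquad\text{and}\qquad b_j(k)\le p^{-1}\,\mathbb E\|Y\|_F^2+J^C\varepsilon, \tag{6.3}$$

for $0\le j\le J$, where $Y$ is the $p\times k$ matrix with the columns $A_l\,\mathbb E_kv_j$, $l\le k$.

We sharpen the estimate of $\|Y\|_F$ by a rank argument. Let $h=p/2$, let $k\ge h$, and let $\hat Y$ have the columns $A_l\,\mathbb E_{k-h}v_j$, $l\le k-h$. Bessel's inequality gives the spectral norm bounds $\|Y\|\le\|\mathbb E_kv_j\|$ and $\|\hat Y\|\le\|\mathbb E_{k-h}v_j\|$. Let $d$ be the Frobenius distance between $\hat Y$ and the first $k-h$ columns of $Y$. Jensen's inequality and the bounds (5.9) and (5.11) imply

$$\mathbb E\,d^2\le\sum_{l\le k-h}\mathbb E\,\|A_l(v_j-\mathbb E_{k-h}v_j)\|^2\lesssim N/r\lesssim p\,\varepsilon^4.$$

Let $\Omega$ be the orthogonal projection onto an $h$-dimensional subspace of $\mathbb R^p$ that contains the last $h$ columns of $Y$. Both $\Omega$ and $I-\Omega$ have rank $h$, so

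$$\|Y\|_F^2=\|\Omega Y\|_F^2+\|(I-\Omega)Y\|_F^2\le h\,\|\mathbb E_kv_j\|^2+\big(\sqrt h\,\|\mathbb E_{k-h}v_j\|+d\big)^2.$$

By combining this inequality with expression (6.3), we find

$$a_{j+1}(k)\le\tfrac12a_j(k)+\tfrac12a_j(k-h)+J^C\varepsilon,\qquad h\le k\le N. \tag{6.4}$$

The boundary values are $a_0(k)=1$ and $a_{j+1}(0)\le J^C\varepsilon$. By induction on $j$, the number $a_j(ih)$, for $0\le i\le\lfloor J/4\rfloor$, is at most $jJ^C\varepsilon$ plus the probability of at most $i$ heads in $j$ tosses of a fair coin. For $i=\lfloor J/4\rfloor$ and $j\ge J$, Hoeffding's inequality bounds this probability by $e^{-J/8}$. QED

An algorithm in the next theorem may choose its evaluation points and its output by any measurable rules, depending on the earlier function values and on a random seed.

**Theorem 3** There is an absolute constant $C_0>1$ with the following property. Let $n$, $\mu$, $\phi$, $\varepsilon$ and the integer $r$ satisfy the conditions (1.5), where $\delta$ is the number (1.3), and let $x_0=0$. Then there is a multiple $G$ of the identity such that, for every randomized algorithm that calculates at most $10^{-3}n\sqrt\delta\,\ln(1/\varepsilon)$ function values, some quadratic $F$ with

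$$\nabla^2F\succeq\mu I,\qquad\mathrm{rank}(\nabla^2F-G)\le2r,\qquad\|\nabla^2F-G\|\le\phi/\sqrt{2r} \tag{6.5}$$

causes condition (1.2) to fail with probability at least $0.9$. This $F$ belongs to the class (1.1).

**Proof** Let $p$ be the greatest even integer that does not exceed $n-r$, and set

$$\gamma=\sqrt{8/\delta},\qquad\alpha=2+\gamma^2,\qquad J=\left\lceil\frac{\ln(1/\varepsilon)}{8\gamma}\right\rceil,\qquad\sigma=(p+\alpha\sqrt{pr}\,)^{1/2}.$$

When $C_0$ is large, we have $\gamma\le1/64$, $p\ge n/2$, $\sigma^2\le\sqrt2\,p$ and $4\le J\le\sqrt\delta\,\ln(1/\varepsilon)$, and the conditions (5.1) hold. The number $N=\lfloor J/4\rfloor\,p/2\ge Jn/32$ exceeds the number of function values that is allowed. Let $y$ be the first $r$ components of $x$, let $z$ be the next $p$ components, and consider the random function

$$F(x)=\tfrac12\sigma\|x\|^2-z^TBy-e_1^Ty. \tag{6.6}$$

Let $\mathcal G$ be the event $\|V\|\le2+\frac12\gamma^2$. By expression (5.5), its probability is at least $0.99$ when $C_0$ is large. The matrix $\nabla^2F-\sigma I$ has rank at most $2r$, and on $\mathcal G$ its norm is $\|B\|\le\sigma$. Further, on $\mathcal G$ the least eigenvalue of $\nabla^2F$ is

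$$\sigma-\|B\|\ge(\sigma^2-\|B\|^2)/(2\sigma)\ge\gamma^2\sqrt{pr}/(4\sigma)=\mu_0,$$

say. These numbers satisfy $\sqrt{2r}\,\sigma/\mu_0\le8\sqrt p/\gamma^2\le\phi/\mu$. Hence multiplication of $F$ by the known constant $\mu/\mu_0$ gives the properties (6.5) on $\mathcal G$, with $G=(\mu\sigma/\mu_0)I$. This scaling does not affect condition (1.2), so we continue with the function (6.6).

We fix the seed of the algorithm, and we extend its rules arbitrarily to any replies for which they are undefined. Apart from known terms, a function value is $-\langle zy^T,B\rangle$. We orthonormalize the matrices $zy^T$ in turn, adding an arbitrary new direction whenever one of them is dependent on its predecessors, or when the algorithm has stopped. Thus the output is a function of $N$ measurements of the kind that is studied in Section 5. Let $\hat y$ be $\sqrt{pr}/\sigma$ times the first $r$ components of the output, and let

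$$\rho=(\alpha I-V)\hat y-e_1.$$

Minimization of the function (6.6) over all the variables except $y$ leaves $\frac12(\sqrt{pr}/\sigma)\,y^T(\alpha I-V)y-e_1^Ty$. On $\mathcal G$, the eigenvalues of $\alpha I-V$ lie in $[\frac12\gamma^2,5]$, so

$$\frac{F(\hat x)-F_*}{F(0)-F_*}\ge\frac{\rho^T(\alpha I-V)^{-1}\rho}{e_1^T(\alpha I-V)^{-1}e_1}\ge\frac{\gamma^2\|\rho\|^2}{10}.$$

Let $\mathcal S$ be the event that both $\mathcal G$ and condition (1.2) hold. On $\mathcal S$, we have $\|\rho\|^2\le2\varepsilon\delta\le1$, and hence $\|\hat y\|\le4/\gamma^2\le\delta$.

The recurrence of the polynomials $U_j$ gives the Christoffel–Darboux identity

$$(\alpha I-V)\sum_{j=0}^JU_j(\alpha)\,v_j=U_{J+1}(\alpha)\,v_J-U_J(\alpha)\,v_{J+1}.$$

We take its scalar product with $\hat y$, and we isolate the term $U_0(\alpha)\,e_1^Tv_0=1$. Then the first of the bounds (5.4) implies

$$1\le(J+2)\,e^{(J+1)\gamma}\Big\{\sum_{j=1}^J|e_1^Tv_j|+\|\rho\|\sum_{j=0}^J\|v_j\|+|\hat y^Tv_J|+|\hat y^Tv_{J+1}|\Big\}. \tag{6.7}$$

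We integrate this inequality over $\mathcal S$. The two sums are bounded by expressions (5.6) and (5.11). In the last two terms, we replace $\hat y$ by zero whenever $\|\hat y\|>\delta$, which makes no change on $\mathcal S$, and which leaves a function of the measurements. Splitting $v_j$ into $\mathbb E_Nv_j$ and $v_j-\mathbb E_Nv_j$, and using Lemma 5 and the bound (5.9), we obtain $\mathbb E|\hat y^Tv_j|\lesssim\delta\,(e^{-J/16}+\sqrt\varepsilon\,)$ for $j=J,J+1$. The choice of $J$ provides $e^{-J/16}\le\sqrt\varepsilon$ and $e^{(J+1)\gamma}\le2\varepsilon^{-1/8}$. Therefore

$$\Pr(\mathcal S)\le J^C\delta\,\varepsilon^{3/8} \tag{6.8}$$

holds, where $C$ is an absolute constant that does not depend on $C_0$.

We recall $J\le\sqrt\delta\,\ln(1/\varepsilon)$, $\delta\le\varepsilon^{-1/C_0}$ and $\varepsilon\le C_0^{-C_0}$. It follows that the bound (6.8) is at most $0.01$ when $C_0$ is sufficiently large. This is true for every seed. By averaging over the seed, there is a matrix $B$ in $\mathcal G$ for which the probability of success is at most $0.01/0.99<0.1$. QED

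## 7. General objective functions and discussion

Theorem 1 allows Newton equations to be solved from function values when only an out of date second derivative matrix is available. Let $F$ be any twice differentiable function that satisfies $F(x_0)-\inf F\le\Delta$ and

$$\|\nabla^2F(x)\|\le L,\quad\|\nabla^2F(x)-\nabla^2F(y)\|\le M\|x-y\|,\quad\|\nabla^2F(x)-\nabla^2F(y)\|_F\le M_F\|x-y\| \tag{7.1}$$

for all $x$ and $y$. The constants are known, and we may assume $M\le M_F\le\sqrt n\,M$. Doikov and Grapiglia (2023) find a gradient of length at most $\varepsilon$ from of magnitude $n^{3/2}\varepsilon^{-3/2}$ function values. Finite differences in the method of Adil *et al* (2025) reduce the factor $n^{3/2}$ to $n^{4/3}$, apart from logarithms.

The corresponding factor below is $n^{7/6}(M_F/M)^{1/3}$, which never exceeds $n^{4/3}$. The constant $M_F$ can be independent of $n$. This happens, for example, if $F$ is a sum of terms with uniformly bounded third derivatives, where each term involves a bounded number of variables and each variable occurs in a bounded number of terms. It remains so after an unknown rotation of the variables. The outer iteration in the proof, which combines shifted Newton steps with directions of negative curvature, is of a standard kind (see Agarwal *et al*, 2017).

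**Theorem 4** Under the conditions just stated, let $\varepsilon>0$ and $\Theta=2+n+L(M\varepsilon)^{-1/2}+M^{1/2}\Delta\,\varepsilon^{-3/2}$. There is a randomized algorithm that calculates

$$O\Big(\big\{n^2+n^{7/6}(M_F/M)^{1/3}M^{1/2}\Delta\,\varepsilon^{-3/2}\big\}\,(\ln\Theta)^4\Big) \tag{7.2}$$

exact values of $F$, and that returns a point $\hat x$ with $\|\nabla F(\hat x)\|\le\varepsilon$ with probability at least $0.9$.

**Proof** We scale $x$ and $F$ so that $M=1$ and $\varepsilon=3$, and we assume $L\ge1$. Then $n$, $L$ and $\Delta$ are $O(\Theta)$. Every step will have length at most one and will reduce $F$. Let $x$ be the current point, let $H=\nabla^2F(x)$, and let $g=\nabla F(x)$, so $\|g\|^2\le2L\Delta$. On the first iteration, and after every $m=\lceil n^{5/6}M_F^{-1/3}\rceil$ iterations, we spend $O(n^2)$ function values on a difference estimate $G$ of $H$, with Frobenius error at most one. Thus $\|H-G\|_F\le mM_F$ always holds. We put $k=\lceil C_1\ln\Theta\rceil$ and $\varepsilon'=\Theta^{-C_2k}$, where $C_1$ and $C_2$ are large absolute constants.

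Let $\sigma$ be a power of two in $[2,4L)$, and let $b$ be a vector of length $O(\Theta)$. A "solve" applies the long algorithm to the function $\frac12d^T(H+\sigma I)d-b^Td$, $d\in\mathbb R^n$. It starts at $d=0$, with the matrix $G+\sigma I$ and the parameters $\mu=1$ and $\phi=mM_F$. If $H+\sigma I\succeq I$, then Theorem 1 and Markov's inequality show that a prescribed number

$$O\big(n^{7/6}M_F^{1/3}(\ln\Theta)^2\big) \tag{7.3}$$

of values gives $(H+\sigma I)^{-1}b$ to within $\frac12\varepsilon'$, except with probability $\varepsilon'$. Otherwise the solve has the same cost, and we make no claim about its result.

The term $d^THd$ is replaced by $\{F(x+hd)-2F(x)+F(x-hd)\}/h^2$, whose error is at most $\frac13h\|d\|^3$. A solve performs a prescribed number of linear operations on its function values, with coefficients that are bounded in terms of the data. Hence the effect of these errors tends to zero with $h$, uniformly over the random signs. The same is true of the effect of estimating $g$ by differences when $b=-g$. We fix $h$ so that the total effect is at most $\frac12\varepsilon'$.

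An iteration generates the following trial steps. One is $s=\hat d/\max[1,\|\hat d\|]$, where $\hat d$ is the result of the solve with $\sigma=2$ and $b=-g$. Further, for every $\sigma$, we take $k$ steps of inverse iteration from a uniformly distributed unit vector, each step being a solve followed by normalization. If $v$ is the final unit vector, then $\pm v$ are trial steps. The algorithm accepts a trial step that reduces $F$ by at least $\frac16$. If there is no such step, it stops and returns $x+s$. There are at most $6\Delta+1$ iterations, each with $O((\ln\Theta)^2)$ solves. Because $n^2/m\le n^{7/6}M_F^{1/3}$, the count (7.2) follows. For the moment, we suppose that every solve with $H+\sigma I\succeq I$ has error at most $\varepsilon'$.

Assume first that $H\succeq-I$. Then the residual $(H+2I)\hat d+g$ has length at most $\frac12$. If $\|\hat d\|>1$, it follows that $g^Ts\le\frac12-s^T(H+2I)s$, which gives

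$$F(x+s)-F(x)\le g^Ts+\tfrac12s^THs+\tfrac16\le-\tfrac56.$$

Hence the algorithm stops only if $\|\hat d\|\le1$. In that case $\|\nabla F(x+s)\|\le\|g+H\hat d\|+\frac12\le3$, as required.

Assume next that the least eigenvalue of $H$ is $-\nu<-1$. One of the shifts satisfies $2\nu\le\sigma<4\nu$, and then $I\preceq H+\sigma I\preceq5LI$. Let $u$ be the starting vector for this shift, and let $\omega$ be its component along a unit eigenvector of the eigenvalue $-\nu$. The numbers $m_i=u^T(H+\sigma I)^{-i}u$ form a logarithmically convex sequence with $m_0=1$. Therefore, after $k$ exact inverse iterations, the Rayleigh quotient of $H+\sigma I$ is

$$m_{2k-1}/m_{2k}\le m_{2k}^{-1/(2k)}\le(\sigma-\nu)\,|\omega|^{-1/k}.$$

The inequality $|\omega|\ge(12/13)^k$ fails with probability at most $\sqrt n\,(12/13)^k$. When it holds, the Rayleigh quotient of $H$ is at most $-\nu+(\sigma-\nu)/12<-\frac34$. A normalized inverse iteration has Lipschitz constant at most $10L$ on the unit sphere, and each solve adds an error of at most $10L\varepsilon'$. Thus the computed $v$ is within $(10L)^{k+1}\varepsilon'$ of the exact one, which gives $v^THv\le-\frac23$. One of the steps $\pm v$ then reduces $F$ by at least $\frac13-\frac16$, so the algorithm does not stop.

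When $C_1$ and $C_2$ are large, the sum of all the exceptional probabilities over the $O(\Theta)$ iterations is less than $0.1$. QED

Theorems 1 and 3 support the use of the Frobenius norm in the updating of quadratic models. In the range (1.5), the quantity that the symmetric Broyden method reduces is the one that determines the worst case number of function values. Moreover, it need not become small, because $\phi\le\sqrt n\,\mu$ already gives a cost that is almost linear in $n$.

The results have several limitations. The upper bounds are for the algorithms of Section 2, and we have not shown that the algorithms of Powell (2011) attain them. The constants are large, and the evaluation points may be about $\sqrt n$ times as far from $x_*$ as $x_0$ is, so the assumption of exact function values is important. The lower bound covers only values of $\delta$ up to a small power of $n$. Some restriction is unavoidable, because $\frac12(n+1)(n+2)$ values determine a quadratic, and $O(nr)$ values determine an error of rank $r$, but the conditions (1.5) are unlikely to be the weakest possible. Finally, we do not claim that the exponent $7/6$ of Theorem 4 is optimal.

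## References

D. Adil, B. Bullins, A. Sidford and C. Zhang (2025), "Balancing gradient and Hessian queries in non-convex optimization", in *Advances in Neural Information Processing Systems*.

N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan and T. Ma (2017), "Finding approximate local minima faster than gradient descent", in *Proceedings of the ACM Symposium on Theory of Computing*.

Z. Allen-Zhu (2018), "Katyusha X: practical momentum method for stochastic sum-of-nonconvex optimization", in *Proceedings of the International Conference on Machine Learning*.

A. Chaudhry and K. Scheinberg (2025), "On complexity of model-based derivative-free methods", arXiv:2510.14935.

K.R. Davidson and S.J. Szarek (2001), "Local operator theory, random matrices and Banach spaces", in *Handbook of the Geometry of Banach Spaces*, Vol. 1, North-Holland (Amsterdam), pp. 317–366.

M. Dereziński, E.N. Epperly and R.A. Meyer (2026), "The matrix-vector complexity of $Ax=b$", arXiv:2602.04842.

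M. Dereziński, C. Musco and J. Yang (2025), "Faster linear systems and matrix norm approximation via multi-level sketched preconditioning", in *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

N. Doikov and G.N. Grapiglia (2023), "First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians", arXiv:2309.02412.

Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov (2026), "Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems", arXiv:2610.00345.

I. Dumitriu and A. Edelman (2002), "Matrix models for beta ensembles", *J. Math. Phys.*, Vol. 43, pp. 5830–5847.

D. Garber, E. Hazan, C. Jin, S.M. Kakade, C. Musco, P. Netrapalli and A. Sidford (2016), "Faster eigenvector computation via shift-and-invert preconditioning", in *Proceedings of the International Conference on Machine Learning*.

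F. Hanzely, K. Mishchenko and P. Richtárik (2018), "SEGA: variance reduction via gradient sketching", in *Advances in Neural Information Processing Systems*.

R. Johnson and T. Zhang (2013), "Accelerating stochastic gradient descent using predictive variance reduction", in *Advances in Neural Information Processing Systems*.

P. Kerger (2026), "Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values", arXiv:2607.13335.

Y.T. Lee and A. Sidford (2013), "Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems", in *Proceedings of the IEEE Symposium on Foundations of Computer Science*.

D. Lin, Y. Han, H. Ye and Z. Zhang (2023), "Stochastic distributed optimization under average second-order similarity: algorithms and analysis", in *Advances in Neural Information Processing Systems*.

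A.S. Nemirovski and D.B. Yudin (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley (New York).

M.J.D. Powell (2011), "On the convergence of trust region algorithms for unconstrained minimization without derivatives", Report DAMTP 2011/NA01, University of Cambridge.

W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin (2026), "Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization", arXiv:2609.18728.

P. Yue, L. Yang, C. Fang and Z. Lin (2023), "Zeroth-order optimization with weak dimension dependency", in *Proceedings of the Conference on Learning Theory*.

H. Zhang, C. Zhang, Z. Qi and Z. Lin (2026), "Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization", arXiv:2607.16558.
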